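# A Direct Confidence Band for Conditional Quantiles: Finite-Sample Coverage, and Minimal Width at Smooth Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two results on confidence bands for a conditional quantile function in a given Hölder ball of any order $s$ and dimension $d$. First, we construct a band from residual signs whose coverage is at least the nominal level at all sample sizes simultaneously. The only further requirement is that each error has conditional quantile zero given the current covariate and the past. Second, we find the smallest possible asymptotic width at smooth curves. Suppose that, on an interior region, the covariates fill space according to a continuous positive density and the error distribution function behaves like a power near zero. Suppose also that the curve is slightly smoother than the ball requires and lies strictly inside it. Then no honest band improves on either endpoint of ours to first order, except on a set of vanishing measure or on an event whose limiting probability is at most the nominal error. The band uses neither the covariate density nor the power law, so the conditional density at the quantile may be zero, infinite or discontinuous. Under random sampling with a continuous positive conditional density, the band also attains the exact minimax width, and at smooth curves it needs at most the fraction $2^{-2s/(2s+d)}$ of that width.

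**Keywords:** Confidence Band; Direct Approach; Sign Test; Optimal Recovery; Quantile Autoregression

**JEL Codes:** C12; C14; C22

## 1 Introduction

Since Koenker and Bassett (1978), quantile regression has been the standard way to describe how covariates affect different parts of a distribution. Inference is harder than estimation, because the variance of a quantile estimator involves the conditional density of the response. The direct approach of Thompson (1936) avoids this density by counting observations on either side of a hypothesized value.

Fan and Liu (2012, 2016) brought the approach to nonparametric models. Theorems 2.1 and 2.3 of their 2012 version treat a random sample with a scalar covariate, second order smoothness and a positive conditional density. They show that two nearest neighbor quantile estimates at shifted levels give an interval and a band with correct limiting coverage. Their bandwidth undersmooths, so the width exceeds $n^{-2/5}$ by a power of $n$. The published version covers other estimators and data structures, again asymptotically.

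At a single covariate value, Goldman and Kaplan (2017) obtain higher order accuracy, and Bugni, Canay, and Kim (2026) bound the coverage error of intervals based on induced order statistics. Jang and Candès (2023) obtain finite-sample coverage for a kernel-localized quantile, which is a different target. The bands of Härdle and Song (2010) and Belloni et al. (2019) are asymptotic. Closest to our construction are the finite-sample sign bands of Dümbgen and Johns (2004), Dümbgen (2007), and Dümbgen and Lüthi (2022). These assume independent observations and a monotone or convex univariate curve, and their widths are bounded up to constants.

Exact constants are known for Gaussian mean regression. Korostelev (1993) and Donoho (1994) found the minimax sup-norm risk, and Gaïffas (2007) gave a corresponding band for random designs. See also Dümbgen (2003) for shape-restricted bands and Rohde (2008) for sharp signed rank tests. Honest intervals and bands cannot have a faster rate at smooth curves (Low, 1997; Genovese and Wasserman, 2008; Cai, Low, and Ma, 2014). Armstrong and Kolesár (2018) determine how much the constant can improve there for intervals.

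This paper strengthens the band theorem of Fan and Liu in two directions. First, given a Hölder ball for the quantile curve, we replace limiting coverage by a guarantee at every sample size. It holds in any dimension and allows atoms, nonstationarity and feedback from responses to later covariates.

Second, under local regularity of the design and a local power law for the errors, we identify the best possible position of each endpoint at every smooth curve strictly inside the ball. Our band attains it without knowing the design density, the exponent or the coefficients of the power law. It is therefore density-free in its optimality as well as in its validity. The answer is the value of a nonlinear optimal recovery problem.

These gains have a price. Our coverage may exceed the nominal level, and the finite-sample statement needs a known Hölder bound. We also impose smoothness on the quantile curve, whereas Fan and Liu impose it on the conditional distribution function, so the two sets of assumptions are not nested.

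Several ingredients are borrowed. The coupling of signs follows Dümbgen and Lüthi (2022), and the use of signs under dependence follows Coudin and Dufour (2009). Combining residual tests with a smoothness class appears in Davies, Kovac, and Meise (2009). The link with optimal recovery is Donoho's, and our lower bound uses sparse mixtures as in Ingster (1997).

Section 2 constructs the band and proves its validity. Section 3 studies its width. Section 4 treats rank-transformed covariates and partial linear models, and Section 5 concludes. The longer proofs are in the Appendices.

## 2 Nonparametric Quantile Regression

Fix $p,\alpha\in(0,1)$, put $\sigma^2=p(1-p)$, and let
$$Y_i=\xi_p(X_i)+\varepsilon_i,\qquad X_i\in\mathbb R^d,\quad i=1,2,\dots$$
We seek a band for $\xi_p$ on $\mathcal X=[0,1]^d$. For $s>0$ let $k=\lceil s\rceil-1$ and
$$[g]_s=\sup_{x\ne x'}\frac{\|D^kg(x)-D^kg(x')\|}{|x-x'|^{s-k}},$$
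where the supremum is over the domain of $g$ and the norms are Euclidean.

**Assumption (Q).** For some filtration $(\mathcal F_i)$, $X_i$ is $\mathcal F_{i-1}$-measurable and $Y_i$ is $\mathcal F_i$-measurable. Moreover $F_i(u)=\Pr(\varepsilon_i\le u\mid\mathcal F_{i-1})$ satisfies $F_i(0-)\le p\le F_i(0)$.

**Assumption (H).** $[\xi_p]_s\le L$ on $\mathcal X$, where $s$ and $L>0$ are given.

For a random sample, (Q) holds with all covariates placed in $\mathcal F_0$. It also covers quantile autoregressions with $X_i=(Y_{i-1},\dots,Y_{i-d})$ and sequentially chosen designs.

### 2.1 A New Confidence Band

A *level* is a triple $(j,M,\ell)$ of positive integers. It determines
$$b=2^{-j},\qquad m=M^d,\qquad N=\lceil(1+1/M)^\ell\rceil,\qquad \eta=Lb^s/M.$$
At sample size $n$ we use all levels with $2^j\le n$, $N\le n$ and $M\le M_n$, where $M_n\to\infty$ is arbitrary. The following objects are defined for each level.

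*Windows.* A window is a closed cube $W\subset\mathcal X$ of side $b$ with center $x_W\in(b/2)\mathbb Z^d$. It is divided into $m$ congruent half-open *cells*, labelled in the same way in all windows. Divide $\mathcal X$ into $M^d$ congruent half-open regions. Two windows are in the same *group* if their centers lie in the same region and differ by an element of $b\mathbb Z^d$. There are at most $(2M)^d$ groups. Each contains at most $2^{jd}$ windows, whose cells are disjoint.

*Candidates.* Consider the functions $\varphi$ on $[-1/2,1/2]^d$ with $[\varphi]_s\le1$ whose derivatives of order at most $k$ vanish at the origin. This set is compact in the sup norm. Let $\mathcal S_M$ be a finite $1/M$-net of it, consisting of its members. A candidate on $W$ with *shape* $\varphi\in\mathcal S_M$ is
$$g(x)=P(x)+Lb^s\varphi\big((x-x_W)/b\big),$$
where $P$ is any polynomial of degree at most $k$.

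*Scores.* In each cell $c$ keep only the first $N$ observations, or all of them if there are fewer. Counting among these, put
$$N_c^-(g)=\#\{Y_i<g(X_i)-\eta\},\qquad N_c^+(g)=N-\#\{Y_i>g(X_i)+\eta\}.$$
Let $\Phi$ be the standard normal distribution function and $T(r)=\Phi^{-1}(\Pr\{\mathrm{Bin}(N,p)\le r\})$. Define
$$\mathcal Z_W(g)=\{z\in\mathbb R^m:\ T(N_c^-(g)-1)\le z_c\le T(N_c^+(g))\text{ for every cell }c\}.$$

*Tests.* Let $\mathcal V_M$ be a finite $1/M$-net of the unit sphere of $\mathbb R^m$, consisting of unit vectors. Define $t>1$ by
$$e^{-t^2/2}=\frac{\alpha}{j(j+1)\,\ell(\ell+1)\,M(M+1)\,(2M)^d\,|\mathcal S_M|\,(|\mathcal V_M|+1)},$$
and set
$$R=\sqrt m+\sqrt{2jd\log2}+t,\qquad \Delta=\sqrt m+3t+1.$$
Call $(W,g,z)$ *admissible* if $z\in\mathcal Z_W(g)$ and $|z|\le R$. For a group $\Gamma$ and a shape $\varphi$, let
$$\hat\rho(\Gamma,\varphi)=\min_{v\in\mathcal V_M}\ \sup\{v^\top z:\ (W,g,z)\text{ admissible},\ W\in\Gamma,\ g\text{ has shape }\varphi\}.$$
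An admissible triple with $W\in\Gamma$ and shape $\varphi$ is *retained* if
$$|z|\le\hat\rho(\Gamma,\varphi)+\Delta.\tag{1}$$

Our band is
$$\mathrm{CB}_n(x)=\bigcap_{\text{levels}}\ \bigcap_{W\ni x}\big[\inf g(x)-\eta,\ \sup g(x)+\eta\big],\tag{2}$$
where $g$ ranges over the candidates in retained triples on $W$.

### 2.2 Finite-Sample Validity

**THEOREM 2.1** *Under Assumptions (Q) and (H),*
$$\Pr\big(\xi_p(x)\in\mathrm{CB}_n(x)\text{ for all }x\in\mathcal X\text{ and all }n\big)\ge1-\alpha.$$

Admissibility is a Bonferroni test. Test (1) lowers its critical value when the data permit. If $\xi_p$ had shape $\varphi$ on many windows, then for every direction some of these windows would show a large score in that direction. When no such windows appear, a smaller multiplicity correction suffices for $\varphi$. The next lemma makes this exact.

**Lemma 2.2** *Let $Z_1,\dots,Z_K$ be independent $N(0,I_m)$ vectors, $\rho=\sqrt{2\log K}$, $t\ge1$, and $|v|=1$. Each of the events*
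$$\max_r|Z_r|>\sqrt m+\rho+t\qquad\text{and}\qquad\max_rv^\top Z_r<\rho-2t-1$$
*has probability at most $e^{-t^2/2}$.*

**Remark 2.1.** For fixed $W$ and $\varphi$, the set $\mathcal Z_W(g)$ is constant on each face of an arrangement of at most $2n$ hyperplanes in the coefficients of $P$. Take $M_n=O(\log\log n)$. The nets can then be chosen of size $n^{o(1)}$ (Kolmogorov and Tikhomirov, 1959). Given the nets, and for fixed $s$ and $d$, computing (2) at a point takes polynomially many linear and convex programs. This is much heavier than computing two quantile estimates.

## 3 The Width of the Band

Let $\mathcal O\subset\mathcal X$ be a closed cube, and let $\mathcal J$ be a closed cube in its interior. For an exponent $\beta>0$ put
$$h_n=\Big(\frac{\log n}{nL^{2\beta}}\Big)^{1/(2s\beta+d)},\qquad w_n=Lh_n^s,\qquad \kappa^2=\frac{2d}{2s\beta+d}.$$
Thus $nh_n^dw_n^{2\beta}=\log n$.

**Assumption (X).** There is a continuous positive function $f_X$ on $\mathcal O$ with the following property. For each $a\in(0,1)$, uniformly over cubes $Q\subset\mathcal O$ with side in $[ah_n,h_n/a]$ and center $x_Q$,
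$$\#\{i\le n:X_i\in Q\}=(1+o_p(1))\,n\,\mathrm{vol}(Q)f_X(x_Q).$$

**Assumption (R).** There are continuous positive functions $\lambda_\pm$ on $\mathcal O$ with the following property. Put $G_x(u)=\lambda_+(x)u^\beta$ for $u\ge0$ and $G_x(u)=-\lambda_-(x)|u|^\beta$ for $u<0$. For every sequence $u_n\to0$ there are nonrandom $\delta_n\to0$ such that
$$|F_i(u)-p-G_{X_i}(u)|\le\delta_n|u|^\beta\quad\text{whenever } i\le n,\ X_i\in\mathcal O,\ |u|\le u_n.$$

**Assumption (S).** The curve $\xi_p$ does not depend on $n$ and is $\lfloor s\rfloor$ times continuously differentiable on $\mathcal O$. If $s$ is not an integer, then $\|D^k\xi_p(x)-D^k\xi_p(x')\|=o(|x-x'|^{s-k})$ uniformly on $\mathcal O$ as $|x-x'|\to0$.

Since $nh_n^d$ grows like a power of $n$, Chernoff's bound on a fine grid of cubes gives (X) for random samples with a continuous positive density. The same holds for stationary, geometrically absolutely regular covariates, by applying the coupling of Berbee (1979) to subsequences spaced $\lceil\log^2n\rceil$ apart.

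Assumption (R) is the type of condition used by Knight (1998) for nonregular quantiles. The usual case is $\beta=1$ with $\lambda_+=\lambda_-$. A density that vanishes at the quantile corresponds to $\beta>1$, and one with a pole to $\beta<1$. Unless (S) is imposed, the curve may change with $n$. The band does not use $\beta$, $\lambda_\pm$ or $f_X$.

### 3.1 The Endpoints at a Smooth Curve

Under (S), let $\pi_x(y)$ be the term of degree $s$ in the Taylor expansion of $\xi_p(x+y)$ when $s$ is an integer, and let $\pi_x=0$ otherwise. Put $\Psi_x=\sqrt{f_X(x)}\,G_x/\sigma$ and
$$\Omega_\pm(x)=\sup\Big\{\pm e(0):\ [e+\pi_x/L]_s\le1\text{ on }\mathbb R^d,\ \int_{\mathbb R^d}\Psi_x(e(y))^2dy\le\frac{\kappa^2}{4}\Big\}.\tag{3}$$
We write $|B|$ for the length of an interval $B$.

**THEOREM 3.1** *Suppose Assumptions (Q), (H), (X), and (R) hold.*

*(i) For some constant $C$, $\Pr(\sup_{x\in\mathcal J}|\mathrm{CB}_n(x)|\le Cw_n)\to1$. This remains true if $L=L_n\ge1$ with $\log L_n=o(\log n)$.*

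*(ii) If $L$ is fixed and (S) holds, then for each $x\in\mathcal J$ and $\epsilon>0$, with probability tending to one,*
$$\mathrm{CB}_n(x)\subset\big[\xi_p(x)-(\Omega_-(x)+\epsilon)w_n,\ \ \xi_p(x)+(\Omega_+(x)+\epsilon)w_n\big].$$

### 3.2 A Matching Lower Bound

From now on $L$ is fixed unless stated otherwise. Call a sequence of bands $B_n$ *honest* if $\liminf_n\inf\Pr(\xi_p\in B_n\text{ on }\mathcal J)\ge1-\alpha$, where the infimum is over the models satisfying (Q) and (H). Endpoints are assumed jointly measurable in $x$ and the data.

**THEOREM 3.2** *Suppose Assumptions (Q), (X), (R), and (S) hold and $[\xi_p]_s<L$. Let $B_n$ be honest and $\epsilon>0$. Let $\mathcal E_n$ be the set of $x\in\mathcal J$ at which*
$$\sup B_n(x)<\xi_p(x)+(\Omega_+(x)-\epsilon)w_n\quad\text{or}\quad\inf B_n(x)>\xi_p(x)-(\Omega_-(x)-\epsilon)w_n.$$
*Then $\limsup_n\Pr(\mathrm{vol}(\mathcal E_n)>\epsilon)\le\alpha$.*

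This bound holds at the given model, with no supremum over curves. Its proof leaves the law of each covariate given the past unchanged. For a random sample, honesty over random samples is therefore enough.

Under the conditions of Theorem 3.2, Theorem 3.1 and bounded convergence give
$$\int_{\mathcal J}|\mathrm{CB}_n|\le(1+o_p(1))\,w_n\int_{\mathcal J}(\Omega_++\Omega_-).$$
By Theorem 3.2, an honest band can improve on this by a fixed factor only with limiting probability at most $\alpha$.

**Example 3.1.** Let $s=d=1$ and $\mu=\xi_p'(x)/L\in(-1,1)$. The extremal function for $\Omega_+$ is the tent with slopes $1-\mu$ and $-1-\mu$. At height $H$ it has $\int e^{2\beta}=2H^{2\beta+1}/\{(2\beta+1)(1-\mu^2)\}$. The calculation for $\Omega_-$ is the same, and
$$\Omega_\pm(x)w_n=\left\{\frac{L(1-\mu^2)\,p(1-p)\log n}{4nf_X(x)\lambda_\pm(x)^2}\right\}^{1/(2\beta+1)}.$$

### 3.3 The Regular Case

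Suppose $\beta=1$ and $\lambda_\pm=f$, the conditional density at the quantile. Put $\gamma=2s/(2s+d)$ and $\omega=\sup\{e(0):[e]_s\le1,\ \int e^2\le1\}$. Define
$$r_n(x)=\omega L^{1-\gamma}\left\{\frac{2d}{2s+d}\cdot\frac{p(1-p)\log n}{nf_X(x)f(x)^2}\right\}^{\gamma/2}.$$
This is the Korostelev–Donoho radius with error variance $p(1-p)/f(x)^2$.

**THEOREM 3.3** *Suppose Assumptions (Q), (H), (X), and (R) hold with $\beta=1$ and $\lambda_\pm=f$.*

*(i) $\sup_{x\in\mathcal J}|\mathrm{CB}_n(x)|/(2r_n(x))\le1+o_p(1)$.*

*(ii) If (S) also holds, the bound in (i) improves to $2^{-\gamma}+o_p(1)$.*

*(iii) Suppose the sample is random and the conditional density of $\varepsilon_i$ given $X_i$ is jointly continuous for $X_i\in\mathcal O$ and $\varepsilon_i$ near zero. For every honest $B_n$ and $\epsilon\in(0,1)$ there is a sequence of random sampling models satisfying (Q), (H), (X), and (R), with the same $f_X$ and $f$, along which*
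$$\limsup_n\Pr\Big(\sup_{x\in\mathcal J}|B_n(x)|/(2r_n(x))\le1-\epsilon\Big)\le\alpha.$$

When $\pi_x=0$, scaling gives $\Omega_\pm(x)w_n=2^{-\gamma}r_n(x)$. Theorem 3.2 then shows that the constant in (ii) is also sharp. For $s=2$ and $d=1$ it is about $0.574$.

## 4 Rank-Transformed Covariates and Partial Linear Models

Suppose we observe $\tilde Y_i$ in place of $Y_i$. Construct the band from $\tilde Y_i$, replacing $\eta$ by $\eta+\tau_n$ in the counts $N_c^\pm$. Let $\alpha_n$ be the probability that $|\tilde Y_i-Y_i|>\tau_n$ for some $i\le n$ with $X_i\in\mathcal X$.

**Proposition 4.1** *Under (Q) and (H), this band covers $\xi_p$ on $\mathcal X$ with probability at least $1-\alpha-\alpha_n$. If $\alpha_n\to0$ and $\tau_n=o(w_n)$, it also satisfies Theorems 3.1 and 3.3(i)–(ii) under their assumptions.*

**Proof.** Outside the exceptional event, each new set $\mathcal Z_W(g)$ contains the original one. It is also contained in the set computed from $Y_i$ with $\eta+2\tau_n$. Enlarging these sets enlarges the admissible class, $\hat\rho$, and the band. This gives coverage. The width proofs in Appendix B use the tolerance in the counts only through its ratio to $w_n$, which changes by $o(1)$. **Q.E.D**

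**Example 4.1 (No covariate density).** As in Fan and Liu, take a random sample with a scalar covariate whose distribution function $F_X$ is merely continuous. Write $\xi_p=g_0\circ F_X$, and suppose $|g_0'|\le L$ and $[g_0]_2\le L$.

Condition on the covariates, and use the design points $F_n(X_i)$, where $F_n$ is their empirical distribution function. The ideal responses are $g_0(F_n(X_i))+\varepsilon_i$. The inequality $\Pr(\sup|F_n-F_X|>u)\le2e^{-2nu^2}$ (Massart, 1990) gives $\alpha_n\le2n^{-2}$ for $\tau_n=L\sqrt{\log n/n}$. Evaluate the band at $F_n(x)$ and widen it by $\tau_n$. It then covers $\xi_p$ with probability at least $1-\alpha-2n^{-2}$.

Assumption (X) holds with $f_X=1$. Assumption (R) holds with $\beta=1$ if the density of $\varepsilon_i$ given $F_X(X_i)$ is jointly continuous and positive near $\varepsilon_i=0$. If $L$ is unknown, take $L=\log n$. The coverage bound then holds for all large $n$ at each fixed model of this kind, and the interior width is $O_p(n^{-2/5}\log^{3/5}n)$. This is smaller by a power of $n$ than even the pointwise interval in Theorem 2.1 of Fan and Liu (2012).

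**Example 4.2 (Partial linear model).** In a random sample, let the response be $\tilde X_i^\top\vartheta_0+g_0(X_i)+\varepsilon_i$, where $\tilde X_i$ is bounded and $g_0$ satisfies (H). Let $\hat\vartheta$ be root-$n$ consistent. Subtract $\tilde X_i^\top\hat\vartheta$ from the responses and take $\tau_n=n^{-1/2}\log n$. Then $\alpha_n\to0$, and $\tau_n=o(w_n)$ when $\beta\ge1$. Adding $\tilde x^\top\hat\vartheta$ to the band and widening it by $\tau_n$ gives an asymptotically valid band for $\tilde x^\top\vartheta_0+g_0(x)$, uniformly over bounded $\tilde x$.

## 5 Concluding Remarks

Over a given Hölder ball, residual signs suffice for finite-sample coverage. Under the local conditions of Section 3, they also suffice for the best first order width at smooth curves. The results concern one quantile level, and the width statements concern interior covariate values. The constants $R$ and $\Delta$ were chosen to make the proofs simple, and we make no claim about width in moderate samples. A faster algorithm and sharper calibration would be needed for routine use.

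## Appendix A. Technical Proofs for Section 2

**Proof of Lemma 2.2.** Gaussian concentration gives $\Pr(|Z_1|>\sqrt m+y)\le e^{-y^2/2}$ for $y\ge0$. The first bound follows by a union bound.

For the second, if $\rho<t+1$ the event implies $v^\top Z_1<-t$, which has probability at most $e^{-t^2/2}$. Otherwise put $u=\rho-t-1\ge0$. Integrating the normal density over $[u,u+1]$ gives
$$K\{1-\Phi(u)\}\ge\frac{e^{\rho^2/2-(\rho-t)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{t^2/2+t}}{\sqrt{2\pi}}\ge\frac{t^2}{2}.$$
Hence $\Pr(\max_rv^\top Z_r\le u)=\Phi(u)^K\le e^{-t^2/2}$. **Q.E.D**

Adjoin independent uniform variables $V_i$, include $V_i$ in $\mathcal F_i$, and set
$$U_i=F_i(\varepsilon_i-)+V_i\{F_i(\varepsilon_i)-F_i(\varepsilon_i-)\}.$$
Given $\mathcal F_{i-1}$, $U_i$ is uniform. Almost surely, $\varepsilon_i\le u$ if and only if $U_i\le F_i(u)$. Let $U_{c,r}$ be the value of $U_i$ at the $r$-th visit of the covariates to the cell $c$. If that visit never occurs, use a fresh independent uniform variable. The following is a form of Doob's optional skipping theorem.

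**Lemma A.1** *For finitely many disjoint cells, the variables $U_{c,r}$, $r\le N$, are independent and uniform.*

**Proof.** Choose Borel sets $E_{c,r}\subset[0,1]$ of positive measure, and let $\psi_{c,r}=1_{E_{c,r}}/\mathrm{vol}(E_{c,r})$. Consider the product of $\psi_{c,r}(U_{c,r})$, $r\le N$, over the visits made up to time $i$. It is a bounded martingale with mean one, because it is known at time $i-1$ which factor, if any, is added next. Its limit therefore has mean one. The factors for visits that never occur have conditional mean one given everything else. Thus $E\prod\psi_{c,r}(U_{c,r})=1$, which is the claim. **Q.E.D**

Let $N_c^*=\#\{r\le N:U_{c,r}\le p\}$, a $\mathrm{Bin}(N,p)$ variable. Apply the randomized probability integral transform to $N_c^*$, followed by $\Phi^{-1}$. This gives a standard normal $Z_c$ with
$$T(N_c^*-1)\le Z_c\le T(N_c^*).\tag{A.1}$$
Within a group, the vectors $Z_W=(Z_c)_{c\subset W}$ are independent $N(0,I_m)$. They do not depend on $n$.

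**Proof of Theorem 2.1.** By (H) and Taylor expansion at $x_W$, each window has a nonrandom candidate $g_W$ with $|g_W-\xi_p|\le\eta$ on $W$. If $Y_i<g_W(X_i)-\eta$, then $\varepsilon_i<0$ and so $U_i\le p$. If $Y_i>g_W(X_i)+\eta$, then $\varepsilon_i>0$ and so $U_i>p$. Therefore $N_c^-(g_W)\le N_c^*\le N_c^+(g_W)$. By (A.1), $Z_W\in\mathcal Z_W(g_W)$ for every $n$.

Fix a level, a group $\Gamma$ and a shape $\varphi$. Consider the nonrandom set of $K$ windows $W\in\Gamma$ for which $g_W$ has shape $\varphi$, and suppose $K\ge1$. By Lemma 2.2, outside an event of probability $(|\mathcal V_M|+1)e^{-t^2/2}$,
$$\max_W|Z_W|\le\sqrt m+\rho+t,\qquad\min_{v\in\mathcal V_M}\max_Wv^\top Z_W\ge\rho-2t-1.$$
Since $K\le2^{jd}$, the first inequality makes every $(W,g_W,Z_W)$ admissible. The second then gives $\hat\rho(\Gamma,\varphi)\ge\rho-2t-1$. Hence $|Z_W|\le\hat\rho(\Gamma,\varphi)+\Delta$, and all these triples are retained at every $n$.

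By the definition of $t$, the exceptional probabilities sum to at most $\alpha$ over shapes, groups and levels. Outside their union, every interval in (2) contains $\xi_p(x)$. **Q.E.D**

## Appendix B. Technical Proofs for Section 3: Upper Bounds

We write $h=h_n$ and $w=w_n$. The norm of $L^2(K)$ is $\|\cdot\|_K$.

**Lemma B.1** *(i) There is $c_0>0$ with the following property. For any polynomial $q$ of degree at most $\lfloor s\rfloor$, any cube $Q$ contains a cube of relative side $c_0$ on which $q$ has constant sign and $|q|\ge\frac12\sup_Q|q|$. Consequently $\sup_Q|q|^{2\beta}\le C\,\mathrm{vol}(Q)^{-1}\int_Q|q|^{2\beta}$.*

*(ii) Bounds on $[e]_s$ and $\int|e|^{2\beta}$ over a unit cube imply a bound there on $e$ and its derivatives of order at most $k$.*

*(iii) Fix $x$, $r>0$, and $\pi\in\{0,\pi_x/L\}$. Let $\Omega_\pm$ be the values of (3) with $\pi$ and $r^2$ in place of $\pi_x/L$ and $\kappa^2/4$. For each $\epsilon>0$ and all large $D$, every $e$ on $K=[-D,D]^d$ with $[e+\pi]_s\le1$ and $\|\Psi_x(e)\|_K\le r+1/D$ satisfies $\pm e(0)\le\Omega_\pm+\epsilon$.*

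**Proof.** On the unit cube, equivalence of norms gives $\sup|\nabla q|\le C\sup|q|$. A small cube containing a maximizer of $|q|$ proves (i). For (ii), write $e$ as a Taylor polynomial plus a remainder with bounded derivatives, and apply (i).

Part (ii) shows that $\Omega_\pm<\infty$. If (iii) failed along $D\to\infty$, part (ii) and the Arzelà–Ascoli theorem would give a subsequence converging locally uniformly with its first $k$ derivatives. The limit would satisfy both constraints on $\mathbb R^d$ and have $\pm e(0)\ge\Omega_\pm+\epsilon$, a contradiction. **Q.E.D**

*Choice of level.* We fix $A\ge1$, then a large $M$, and then let $n\to\infty$. The symbol $\bar o$ denotes a quantity that, with probability tending to one, is bounded in absolute value by a nonrandom number depending only on $(A,M)$ and tending to zero as $M\to\infty$. Such bounds are uniform over windows, cells and candidates. Constants $C$ do not depend on $n$, $M$ or $A$. Constants $C_A$ may depend on $A$.

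Choose $j$ so that $a=b/h\in[A,2A)$. Consider only groups $\Gamma$ containing a window that meets $\mathcal J$. For large $M$ and $n$, all their windows lie in $\mathcal O$. Fix a window center $x_\Gamma$ in each such group and write $\Psi_\Gamma=\Psi_{x_\Gamma}$. For this group, take the largest $\ell$ such that
$$N\le(1-1/M)\,n(b/M)^d\min f_X,$$
where the minimum is over its windows. By (X), with probability tending to one, all its cells contain at least $N$ observations. Moreover
$$N=(1+\bar o)\,n(b/M)^df_X(x_\Gamma).\tag{B.1}$$
At these levels $t\to\infty$ and $t=O(\sqrt{\log\log n})$. Hence $R/\sqrt{\log n}\to\kappa$ and $\Delta/\sqrt{\log n}\to0$. By Lemma 2.2, all $|Z_W|\le R$ with probability tending to one.

Map each window onto $Q_a=[-a/2,a/2]^d$ by $y=(x-x_W)/h$, and put
$$e_g(y)=(g-\xi_p)(x_W+hy)/w.$$
Then $[e_g]_s\le2$. For $z\in\mathbb R^m$, let $\tilde z$ be the step function on $Q_a$ equal to $z_c/\{(a/M)^{d/2}\sqrt{\log n}\}$ on cell $c$. Thus $\|\tilde z\|_{Q_a}=|z|/\sqrt{\log n}$. Write $\zeta_W=\tilde Z_W$.

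**Lemma B.2** *Under (Q), (H), (X), and (R), every admissible triple at the chosen levels satisfies*
$$\sup_{Q_a}|\tilde z-\zeta_W-\Psi_\Gamma(e_g)|=\bar o,\tag{B.2}$$
*and the oscillation of $e_g$ on each cell is $\bar o$. If $M$ is large given $A$, then with probability tending to one all these triples satisfy*
$$\int_{Q_a}|e_g|^{2\beta}\le C,\qquad\sup_{Q_a}|e_g|\le C.\tag{B.3}$$

**Proof.** *Step 1: constant thresholds.* Let $N_c(u)$ count those of the first $N$ observations in $c$ with $\varepsilon_i\le uw$. Restrict $u$ to a bounded interval that does not depend on $M$. By (R) and the continuity of $\lambda_\pm$,
$$F_i(uw)=p+w^\beta\{G_{x_\Gamma}(u)+\bar o\},$$
with a nonrandom error bound. So $N_c(u)$ lies between the counts of $U_{c,r}$, $r\le N$, below two nonrandom thresholds of this form.

Since $Nw^{2\beta}\asymp\log n$, the quantity $Nw^\beta$ grows like a power of $n$. Apply Bernstein's inequality to the number of $U_{c,r}$ between $p$ and each threshold in a finite grid. A union bound over the $O(n)$ cells and monotonicity give
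$$N_c(u)-N_c^*=Nw^\beta\{G_{x_\Gamma}(u)+\bar o\}.$$
By Hoeffding's inequality, with probability tending to one, all $N_c^*$ lie within $O(\sqrt{N\log n})$ of $Np$. The same is then true of all $N_c(u)$.

The ratio of a standardized binomial tail to the corresponding normal tail tends to one for arguments that are $o(N^{1/6})$ (Feller, 1968, Section VII.6). Thus $T(r)=(r-Np)/(\sigma\sqrt N)+o(1)$ uniformly over the range just found. With (A.1), (B.1) and $nh^dw^{2\beta}=\log n$, this yields
$$\frac{T(N_c(u)-\iota)-Z_c}{(a/M)^{d/2}\sqrt{\log n}}=\Psi_\Gamma(u)+\bar o,\qquad\iota\in\{0,1\}.\tag{B.4}$$

Put $\eta'=2\eta/w=2a^s/M$. If $e_g\ge u+\eta'$ on a cell, then $N_c^-(g)\ge N_c(u)$. If $e_g\le u-\eta'$ on a cell, then $N_c^+(g)\le N_c(u)$. By (B.4), these two cases give, respectively,
$$\tilde z-\zeta_W\ge\Psi_\Gamma(u)-|\bar o|\qquad\text{and}\qquad\tilde z-\zeta_W\le\Psi_\Gamma(u)+|\bar o|\quad\text{on that cell}.\tag{B.5}$$

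*Step 2: a first bound.* Write $e_g=q+e_0$, where $q$ is its Taylor polynomial of degree $k$ at zero. The remainder $e_0$ is bounded by $C_A$, and its oscillation on a cell is at most $C_AM^{-\min(s,1)}$.

Fix $u_0>0$ and suppose that $\frac12\sup|q|>\sup|e_0|+u_0+\eta'$. By Lemma B.1(i), for $M\ge4/c_0$ there are cells of total volume at least $(c_0a/2)^d$ on which $e_g$ stays above $u_0+\eta'$, or stays below $-u_0-\eta'$. By (B.5),
$$\|\tilde z-\zeta_W\|_{Q_a}\ge(c_0a/2)^{d/2}\{\min_\pm|\Psi_\Gamma(\pm u_0)|-|\bar o|\}.$$
The left side is at most $2R/\sqrt{\log n}=2\kappa+o(1)$. This is impossible for a large constant $u_0$ and large $M$. Hence $\sup|q|\le C_A$.

*Step 3: conclusion.* It follows that $|e_g|\le C_A$ and that its oscillation on each cell is $\bar o$. Apply (B.5) with $u=\inf_ce_g-\eta'$ and $u=\sup_ce_g+\eta'$. Uniform continuity of $\Psi_\Gamma$ on bounded sets gives (B.2).

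Consequently $\|\Psi_\Gamma(e_g)\|_{Q_a}\le2\kappa+\bar o$, which proves the first bound in (B.3). The second follows from Lemma B.1(ii), because $Q_a$ is a union of unit cubes. **Q.E.D**

**Lemma B.3** *Suppose (S) also holds. Given $D$ and $\epsilon>0$, the following is true for all large $A$. For every retained triple at the chosen levels and every cube $K\subset Q_a$ of side $2D$, the function $\theta=\Psi_\Gamma(e_g)$ satisfies*
$$\|\theta\|_K+\|\theta+\zeta_W\|_K\le\kappa+\epsilon+\bar o.\tag{B.6}$$

**Proof.** Let $(W',g',z')$ be any admissible triple with the same group and shape. The shape cancels in $e_{g'}-e_g$. By (S), on each window $\xi_p$ is within $o(w)$ of a polynomial of degree $\lfloor s\rfloor$. Hence $e_{g'}-e_g=q+o(1)$ on $Q_a$ for such a polynomial $q$.

By (B.3), $\int_{Q_a}|q|^{2\beta}\le C$. Lemma B.1(i) then gives $\sup|q|\le CA^{-d/(2\beta)}$. The bound on $\sup|e_g|$ in (B.3) does not depend on $A$. So, for large $A$, we have $\|\Psi_\Gamma(e_{g'})-\theta\|_K\le\epsilon$. By (B.2),
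$$\|\tilde z'-\zeta_{W'}-\theta\|_K\le\epsilon+\bar o.\tag{B.7}$$

Let $\theta^\circ$ equal the value of $\theta$ at the cell center on each cell contained in $K$, and zero elsewhere. Then $\|\theta-\theta^\circ\|_K=\bar o$. Suppose $\theta^\circ\ne0$. Choose $v\in\mathcal V_M$ within $1/M$ of the unit vector proportional to the cell values of $-\theta^\circ$. This choice does not depend on $(W',g',z')$. By (B.7) and the Cauchy–Schwarz inequality,
$$\frac{v^\top z'}{\sqrt{\log n}}\le-\frac{\int\theta^\circ\tilde z'}{\|\theta^\circ\|_K}+\bar o\le\|\zeta_{W'}\|_{Q_a}-\|\theta\|_K+\epsilon+\bar o.$$
Since $|Z_{W'}|\le R$, we obtain
$$\hat\rho(\Gamma,\varphi)/\sqrt{\log n}\le\kappa-\|\theta\|_K+\epsilon+\bar o.$$
This also holds when $\theta^\circ=0$, because $\hat\rho\le R$. Finally, (B.2) gives $|z|/\sqrt{\log n}\ge\|\theta+\zeta_W\|_K-|\bar o|$. Substitution in (1) proves (B.6). **Q.E.D**

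**Proof of Theorem 3.1.** For (i), take $A=1$ and one large $M$. By (B.3), the interval contributed to (2) by a window containing $x$ has length at most $2Cw+2\eta=O(w)$. The proof of Lemma B.2 is unchanged for $L=L_n$ as stated, since $h$ and $w$ change only by factors $n^{o(1)}$.

For (ii), choose $D$ from Lemma B.1(iii) with $r=\kappa/2$ and $\pi=\pi_x/L$. Choose $A\ge4D$ so that (B.6) holds with $1/D$ in place of $\epsilon$. There is a nonrandom window with $|x-x_W|_\infty\le b/4$. Put $y_0=(x-x_W)/h$ and $K=y_0+[-D,D]^d\subset Q_a$.

For this single window, $|Z_W|=O_p(1)$ and so $\|\zeta_W\|_K=o_p(1)$. Also $\Psi_\Gamma=\Psi_x+\bar o$ on bounded sets. Thus (B.6) gives, for every retained $g$,
$$\|\Psi_x(e_g)\|_K\le\kappa/2+1/(2D)+\bar o.$$
Let $P_x$ be the Taylor polynomial of $\xi_p$ of degree $k$ at $x$, and define
$$e(y)=(g-P_x)(x+hy)/w-\pi_x(y)/L.$$
Then $[e+\pi_x/L]_s\le1$. By (S), $e(y)=e_g(y_0+y)+o(1)$ uniformly on $[-D,D]^d$. For large $M$, Lemma B.1(iii) gives $\pm e(0)\le\Omega_\pm(x)+\epsilon$ with probability tending to one. Since $e(0)=(g-\xi_p)(x)/w$, $\eta/w=\bar o$, and $\epsilon$ is arbitrary, (ii) follows. **Q.E.D**

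**Proof of Theorem 3.3(i)–(ii).** Now $\Psi_x(u)=\nu(x)u$, where $\nu=f\sqrt{f_X}/\sigma$. The rescaling $e\mapsto\lambda^se(\cdot/\lambda)$ preserves $[e]_s$, so
$$\sup\Big\{e(0):[e]_s\le1,\ \int e^2\le r^2\Big\}=\omega r^\gamma.$$
In this notation $r_n(x)=\omega w(\kappa/\nu(x))^\gamma$.

For each $x\in\mathcal J$, choose $W$, $y_0$ and $K$ as above. Given two retained candidates, put $e=(e_{g_1}-e_{g_2})/2$. Then $[e]_s\le1$ and $g_1(x)-g_2(x)=2we(y_0)$. Admissibility and (B.2) give
$$\nu(x)\|e\|_K\le\kappa+\bar o.$$
Under (S), (B.6) and the triangle inequality give $\|\Psi_\Gamma(e_{g_r})+\zeta_W/2\|_K\le(\kappa+\epsilon)/2+\bar o$ for $r=1,2$. In that case
$$\nu(x)\|e\|_K\le(\kappa+\epsilon)/2+\bar o.$$
These bounds are uniform in $x$. Apply Lemma B.1(iii) with $\pi=0$ on a finite grid of radii, choosing $D$, then $A$, then $M$. Up to an arbitrarily small error, $e(y_0)$ is at most $\omega(\kappa/\nu(x))^\gamma$ in the first case and $\omega(\kappa/(2\nu(x)))^\gamma$ in the second. **Q.E.D**

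## Appendix C. Technical Proofs for Section 3: Lower Bounds

Write $I_x(e)=\int\Psi_x(e)^2$. A *bump* at $x$ with profile $e$ is the function $we((\cdot-x)/h)$.

**Lemma C.1** *Under the conditions of Theorem 3.2, there is a finite family of compactly supported profiles and a measurable selection $e_{x,\pm}$ from it such that, for $x\in\mathcal J$,*
$$\pm e_{x,\pm}(0)>\Omega_\pm(x)-\epsilon,\qquad\sup_x[e_{x,\pm}+\pi_x/L]_s<1,\qquad I_0:=\sup_{x,\pm}I_x(e_{x,\pm})<\kappa^2/4.$$
*Moreover, for some $D_1$ and all large $n$, adding to $\xi_p$ any collection of these bumps whose supports are at least $2D_1h$ apart preserves (H).*

**Proof.** Put $\pi=\pi_x/L$, so that $[\pi]_s\le[\xi_p]_s/L<1$. Take a feasible, nearly optimal $e$ in (3). By Lemma B.1(ii), its derivatives of order at most $k$ are bounded on $\mathbb R^d$. Let $\chi$ be smooth and compactly supported, with values in $[0,1]$ and equal to one near zero. Put $e_D=\chi(\cdot/D)e$.

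By Leibniz's rule, the increment of $D^k(e_D+\pi)$ between $y$ and $y'$ is a convex combination of the increments of $D^k(e+\pi)$ and $D^k\pi$, plus $O(D^{-(s-k)})|y-y'|^{s-k}$. Hence $[e_D+\pi]_s\le1+o(1)$ as $D\to\infty$. Also $I_x(e_D)\le I_x(e)$. For small $\delta>0$ and large $D$, the profile $(1-\delta)e_D$ therefore satisfies all three strict inequalities at $x$.

If $e$ is feasible in (3) at $x$, then $(1-\delta)e$ is feasible at every $x'$ within a distance depending only on $\delta$. So $\Omega_\pm$ are continuous. The strict inequalities thus persist near $x$, and compactness of $\mathcal J$ gives the finite family.

To check (H), first take two points at distance at most $D_1h$. They meet the support of at most one bump. If they meet none, there is nothing to prove. If they meet the bump at $x$, both lie within $O(h)$ of $x$. There, by (S), $\xi_p-\pi_x(\cdot-x)$ has seminorm $o(1)$. Their Hölder quotient is then at most $L[e_{x,\pm}+\pi_x/L]_s+o(1)\le L$.

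For more distant points, the bumps contribute at most $2LD_1^{-(s-k)}\sup\|D^ke_{x,\pm}\|$ to the quotient. This is below $L-[\xi_p]_s$ when $D_1$ is large. **Q.E.D**

*The alternatives.* Let $\Pr_0$ and $E_0$ refer to the given model. For a bump $\psi$, put $q_i=F_i(\psi(X_i))$ and
$$\Lambda_i=\frac p{q_i}1\{\varepsilon_i\le\psi(X_i)\}+\frac{1-p}{1-q_i}1\{\varepsilon_i>\psi(X_i)\}.$$
Set $q_i=p$ and $\Lambda_i=1$ when $\psi(X_i)=0$. The likelihood ratio $\Lambda=\prod_{i\le n}\Lambda_i$ defines a model satisfying (Q) with curve $\xi_p+\psi$. For bumps with disjoint supports, the likelihood ratios multiply.

Write $\Lambda_{x,\pm}$ for the ratio belonging to the bump at $x$ with profile $e_{x,\pm}$. Put $\chi_i=(q_i-p)^2/\sigma^2$. Uniformly in $i$ and the bump, the conditional moments given $\mathcal F_{i-1}$ are
$$E\Lambda_i=1,\quad E\Lambda_i^2=1+(1+o(1))\chi_i,\quad E\log\Lambda_i=-(\tfrac12+o(1))\chi_i,\quad\mathrm{Var}\log\Lambda_i\le C\chi_i.$$
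By (R), (X) and a Riemann sum, $\sum_i\chi_i=\{I_x(e_{x,\pm})+o_p(1)\}\log n$ uniformly in $x$.

Fix $I_0<I_1<I_2<\kappa^2/4$. Stop each product just before $\sum\chi_i$ would exceed $I_1\log n$. This is a predictable rule, and with probability tending to one it alters none of the products. The stopped products $\Lambda^*_{x,\pm}$ are terminal values of mean-one martingales. The conditional moments and Chebyshev's inequality give, uniformly in $x$,
$$E_0(\Lambda^*_{x,\pm})^2\le n^{I_1+o(1)},\qquad\Pr\nolimits_0(\Lambda^*_{x,\pm}<n^{-I_2/2})\to0.\tag{C.1}$$

**Proof of Theorem 3.2.** Pack $\mathcal J$ with a grid of cubes of side $Dh$, called blocks and indexed by $r$. The *core* of a block is the concentric cube of those centers at which every profile's bump stays at least $D_1h$ from the boundary of the block. Choose $D$ so large that the cores miss less than $\epsilon/2$ of the volume of $\mathcal J$ for large $n$. There are $n^{\kappa^2/2+o(1)}$ blocks.

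Independently in each block, add a bump with probability $\varpi=n^{-3\kappa^2/8}$. Its center $x$ is uniform on the core, and its profile is $e_{x,+}$ or $e_{x,-}$ with equal probability. By Lemma C.1, every resulting model satisfies (H). Let $\bar\Lambda_r$ be the average of $\Lambda_{x,\pm}$ over centers and signs in block $r$. The mixture has likelihood ratio
$$\Lambda^{\rm mix}=\prod_r(1+y_r),\qquad y_r=\varpi(\bar\Lambda_r-1).$$

The stopped versions $y_r^*$ are orthogonal, because each observation moves the martingale of at most one block. By (C.1),
$$E_0\Big(\sum_ry_r^*\Big)^2=\sum_rE_0(y_r^*)^2\le n^{\kappa^2/2-3\kappa^2/4+I_1+o(1)}\to0.$$
Thus $\sum y_r$, $\sum y_r^2$ and $\max|y_r|$ all tend to zero in $\Pr_0$-probability. It follows that $\Lambda^{\rm mix}\to1$ in probability. Since $\Lambda^{\rm mix}\ge0$ and $E_0\Lambda^{\rm mix}=1$, we also have $E_0|\Lambda^{\rm mix}-1|\to0$.

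Let $m_r$ be the average, over centers and signs in block $r$, of
$$\Lambda_{x,\pm}\,1\{\xi_p(x)+we_{x,\pm}(0)\notin B_n(x)\}.$$
Coverage requires the band to contain the perturbed curve at every chosen center. Honesty therefore implies
$$1-\alpha-o(1)\le E_0\prod_r(1+y_r-\varpi m_r)\le E_0\exp\Big(-\frac{\varpi\sum_rm_r}{1+\max_r|y_r|}\Big)+o(1).\tag{C.2}$$
The second inequality factors out $\Lambda^{\rm mix}$ and uses its convergence in $L^1$.

At each $x\in\mathcal E_n$, the indicator in $m_r$ equals one for at least one sign. By (C.1) and Fubini's theorem, the set of $x$ at which either likelihood ratio is below $n^{-I_2/2}$ has volume $o_p(1)$. Consequently, on $\{\mathrm{vol}(\mathcal E_n)>\epsilon\}$ and outside an event of vanishing probability,
$$\varpi\sum_rm_r\ge\frac{\varpi\,n^{-I_2/2}\,\epsilon/4}{2(Dh)^d}=n^{\kappa^2/8-I_2/2+o(1)}\to\infty.$$
The right side of (C.2) is therefore at most $1-\Pr_0(\mathrm{vol}(\mathcal E_n)>\epsilon)+o(1)$. **Q.E.D**

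**Proof of Theorem 3.3(iii).** Start from the curve zero with the given covariate and error distributions. Use the construction of Lemma C.1 with $\kappa^2$ in place of $\kappa^2/4$. It gives a small cube in $\mathcal J$ and a compactly supported $e$ with $[e]_s<1$ such that, on that cube,
$$\sup_xI_x(e)<\kappa^2,\qquad we(0)>(1-\epsilon)r_n(x).$$
Put a bump with profile $\pm e$ at the center of every block in this cube, using independent fair signs. The blocks are taken large enough for (H) to hold.

Each alternative multiplies the conditional density by $1+o(1)$ and moves the quantile by $O(w)$. Continuity of the original density therefore gives (R) with the same $f$. The covariate law is unchanged, so (X) holds as well.

Given the covariates, the blocks are independent. Choose $I_2$ between $\sup_xI_x(e)$ and $\kappa^2$. The argument for (C.1) shows that, on a set of designs whose probability tends to one, both likelihood ratios in any given block exceed $n^{-I_2/2}$ with conditional probability at least $1/2$. On this set, any rule recovers all the signs with probability at most
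$$\prod_r\Big\{1-\tfrac12E_0\big[\min(\Lambda_{r,+},\Lambda_{r,-})\mid X_1,\dots,X_n\big]\Big\}\le\big(1-n^{-I_2/2}/4\big)^{n^{\kappa^2/2+o(1)}}\to0.$$

A band that covers the curve and has width at most $2(1-\epsilon)r_n$ contains exactly one of $\pm we(0)$ at each center, so it recovers all the signs. Hence, for some sequence of sign vectors, the probability that $B_n$ both covers and is this narrow tends to zero. Along that sequence, honesty bounds the limiting probability of being this narrow by $\alpha$. **Q.E.D**

## References

[1] Armstrong, T.B. and M. Kolesár (2018), "Optimal inference in a class of regression models," *Econometrica* 86, 655–683.

[2] Belloni, A., V. Chernozhukov, D. Chetverikov, and I. Fernández-Val (2019), "Conditional quantile processes based on series or many regressors," *Journal of Econometrics* 213, 4–29.

[3] Berbee, H.C.P. (1979), *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

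[4] Bugni, F.A., I.A. Canay, and D. Kim (2026), "Approximating an ideal experiment with induced order statistics," arXiv:2603.07255.

[5] Cai, T.T., M. Low, and Z. Ma (2014), "Adaptive confidence bands for nonparametric regression functions," *Journal of the American Statistical Association* 109, 1054–1070.

[6] Coudin, E. and J.-M. Dufour (2009), "Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form," *Econometrics Journal* 12, S19–S49.

[7] Davies, P.L., A. Kovac, and M. Meise (2009), "Nonparametric regression, confidence regions and regularization," *The Annals of Statistics* 37, 2597–2625.

[8] Donoho, D.L. (1994), "Asymptotic minimax risk for sup-norm loss: solution via optimal recovery," *Probability Theory and Related Fields* 99, 145–170.

[9] Dümbgen, L. (2003), "Optimal confidence bands for shape-restricted curves," *Bernoulli* 9, 423–449.

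[10] Dümbgen, L. (2007), "Confidence bands for convex median curves using sign-tests," *IMS Lecture Notes–Monograph Series* 55, 85–100.

[11] Dümbgen, L. and R.B. Johns (2004), "Confidence bands for isotonic median curves using sign tests," *Journal of Computational and Graphical Statistics* 13, 519–533.

[12] Dümbgen, L. and L. Lüthi (2022), "Honest confidence bands for isotonic quantile curves," arXiv:2206.13069.

[13] Fan, Y. and R. Liu (2012), "A direct approach to inference in nonparametric and semiparametric quantile regression models," working paper, Vanderbilt University.

[14] Fan, Y. and R. Liu (2016), "A direct approach to inference in nonparametric and semiparametric quantile models," *Journal of Econometrics* 191, 196–216.

[15] Feller, W. (1968), *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Wiley, New York.

[16] Gaïffas, S. (2007), "Sharp estimation in sup norm with random design," *Statistics and Probability Letters* 77, 782–794.

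[17] Genovese, C. and L. Wasserman (2008), "Adaptive confidence bands," *The Annals of Statistics* 36, 875–905.

[18] Goldman, M. and D.M. Kaplan (2017), "Fractional order statistic approximation for nonparametric conditional quantile inference," *Journal of Econometrics* 196, 331–346.

[19] Härdle, W.K. and S. Song (2010), "Confidence bands in quantile regression," *Econometric Theory* 26, 1180–1200.

[20] Ingster, Yu.I. (1997), "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics* 6, 47–69.

[21] Jang, J. and E. Candès (2023), "Tight distribution-free confidence intervals for local quantile regression," arXiv:2307.08594.

[22] Knight, K. (1998), "Limiting distributions for $L_1$ regression estimators under general conditions," *The Annals of Statistics* 26, 755–770.

[23] Koenker, R. and G. Bassett (1978), "Regression quantiles," *Econometrica* 46, 33–50.

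[24] Kolmogorov, A.N. and V.M. Tikhomirov (1959), "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk* 14, 3–86.

[25] Korostelev, A.P. (1993), "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory of Probability and Its Applications* 38, 737–743.

[26] Low, M.G. (1997), "On nonparametric confidence intervals," *The Annals of Statistics* 25, 2547–2554.

[27] Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *The Annals of Probability* 18, 1269–1283.

[28] Rohde, A. (2008), "Adaptive goodness-of-fit tests based on signed ranks," *The Annals of Statistics* 36, 1346–1374.

[29] Thompson, W.R. (1936), "On confidence ranges for the median and other expectation distributions for populations of unknown distribution form," *The Annals of Mathematical Statistics* 7, 122–128.
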